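# Complete Covert Communication Without Public Discussion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice, Bob and a warden Willie observe the components $X^n$, $Y^n$ and $Z^n$ of a memoryless source. Alice wants to transmit covertly over an additive white Gaussian noise (AWGN) channel on which Bob's signal-to-noise ratio is only a fraction $g<1$ of Willie's. There is no initial key, no public channel and no feedback. We study the coefficient $C(g)$ of the square root law. For every finite source we determine the exponent with which $C(g)$ decays as $g\to0$, in terms of a single-letter index $\theta^*$ defined by a matrix inequality. If $\theta^*<1$, then $C(g)$ is positive for every $g$ and $C(g)=g^{1/(1-\theta^*)+o(1)}$. If $\theta^*=1$, it decays faster than every power of $g$. If $\theta^*>1$, it is zero for small $g$. When $Z$ is independent of $X$, the ratio $C(g)/g$ tends to the squared maximal correlation of $X$ and $Y$. For Gaussian and binary symmetric sources, in which $Y$ and $Z$ have correlations $0\le\rho_Y<1$ and $0\le\rho_Z<\rho_Y$ with $X$, we find $C(g)$ exactly whenever $g\rho_Y^2>\rho_Z^2$.

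## I. Introduction

On an AWGN channel, the number of nats that can be hidden from a warden in $n$ channel uses grows like $\sqrt n$ [2], [3]. If the warden's channel is the stronger one, this requires a secret key whose length is also of order $\sqrt n$ [4]. Lin, Janda and Jorswieck [1] pointed out that generating this key can itself alert the warden. They proposed a *complete* covert system, in which a first phase distills the key from a correlated source and a second phase spends it. The first phase uses a noiseless public channel that already carries meaningless traffic, and it starts from an initial key.

We ask what such a system can achieve when the source is its only extra resource, so that every transmitted symbol has to be covert. The two-phase design then becomes circular. Reconciliation needs covert messages, covert messages need key, and for a weak enough channel the loop consumes more key than it produces. It turns out that covert communication can survive beyond this point. Alice modulates her codeword with functions of her own observation, which Bob never learns exactly. Whether this works on arbitrarily weak channels depends on mean-square estimation, and not on the sign of $I(X;Y)-I(X;Z)$.

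The closest earlier work is that of ZivariFard, Bloch and Nosratinia [6], who replace the key by channel state information. Our model can be written as a state-dependent channel, and our coding lemma is a square-root-law counterpart of their Shannon-strategy bound [6, Theorem 8]. Their results concern the rate per channel use, which is zero here. Tahmasbi and Bloch [5] generate keys covertly, but with a public channel. Sources and noisy channels are combined for secrecy, without covertness, in [7], [8]. Using correlated randomness without reconciling it is a known idea in communication complexity [9]. We know of no earlier characterization of the square-root coefficient in the present model.

The contributions are the following.

- For every finite source we find the exponent of $C(g)$ as $g\to0$. The main work is the converse, which holds for arbitrary stochastic encoders.
- For finite sources with $Z$ independent of $X$, we also find the leading constant.
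- For finite stochastically degraded sources, we show that $C(g)>0$ if and only if $I(X;Y)>I(X;Z)$. For Gaussian and binary symmetric sources we find $C(g)$ exactly when $g\rho_Y^2>\rho_Z^2$.

Section II gives the model. Section III states and proves the results for general finite sources. Section IV treats degraded sources, and Section V concludes.

*Notation:* Logarithms are natural. Bold letters denote real vectors or matrices. The standard Gaussian measure, in any dimension, is $\gamma$. A Markov chain is written $X-Y-Z$, and $D(P_{A|V}\|Q|P_V)$ is a conditional divergence. For symmetric operators, $K\preceq K'$ means that $K'-K$ is positive semidefinite. Inner products of vector-valued functions are summed over the coordinates.

## II. Preliminaries and System Model

The triples $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, are independent and identically distributed (i.i.d.) with law $P_{XYZ}$. Alphabets are finite unless the source is said to be Gaussian, and symbols of probability zero are removed. The message $M$ is uniform on $\{1,\dots,L\}$ and independent of the source. From $(M,X^n)$ and private randomness, Alice forms $\mathbf S\in\mathbb R^n$. Bob and Willie receive

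$$\mathbf B=\sqrt g\,\mathbf S+\mathbf N_B,\qquad \mathbf W=\mathbf S+\mathbf N_W,\qquad 0<g<1, \tag{1}$$

where the noises have law $\gamma$ and are independent of everything else. Bob estimates $M$ from $(\mathbf B,Y^n)$ with average error probability $P_e$. A silent Alice sends $\mathbf S=\mathbf 0$. Willie knows the code. For a fixed $\delta>0$ we require

$$P_e\to0,\qquad D(P_{\mathbf WZ^n}\|\gamma\times P_Z^n)\le\delta. \tag{2}$$

The capacity $C(g)$ is the supremum of $\liminf_n \log L/\sqrt{n\delta}$ over code sequences satisfying (2). None of our bounds on $C(g)$ depends on $\delta$. For comparison, an unlimited perfect key gives the value $g$ [3].

For a channel from $X$ to a variable $V$, define the operator $K_V$ on $L^2(P_X)$ by

$$K_Vf=\mathbb E\big[\,\mathbb E[f(X)|V]\,\big|\,X\big].$$

It satisfies $0\preceq K_V\preceq I$ and fixes the constants. For $\mathbf f:\mathcal X^k\to\mathbb R^r$, the energy of the best estimate of $\mathbf f(X^k)$ from $V^k$ is

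$$v_V(\mathbf f)\triangleq\mathbb E\big\|\mathbb E[\mathbf f(X^k)|V^k]\big\|^2=\langle\mathbf f,K_V^{\otimes k}\mathbf f\rangle .$$

**Definition 1.** The index of a finite source is

$$\theta^*\triangleq\sup\{\theta>0:\ K_Y\preceq K_Z^{\theta}\}\in[0,\infty],$$

with $\theta^*=0$ if the set is empty.

Since $K_Z^\theta$ decreases in $\theta$, the inequality holds for all $0<\theta<\theta^*$. By continuity, $\theta^*<1$ if and only if $v_Y(f)>v_Z(f)$ for some $f:\mathcal X\to\mathbb R$.

The converse proofs use one functional. Let $\mathbb E\|\mathbf S\|^2<\infty$, and let $\mathbf N\sim\gamma$ be independent of $(\mathbf S,V)$. Put

$$\Phi_t(\mathbf S|V)\triangleq D(P_{\sqrt t\mathbf S+\mathbf N|V}\|\gamma|P_V)=\frac t2\mathbb E\|\mathbf S\|^2-I(\mathbf S;\sqrt t\mathbf S+\mathbf N|V), \tag{3}$$

and write $\Phi_t(\mathbf S)$ when $V$ is constant. The chain rule gives

$$\Phi_t(\mathbf S|V)=\Phi_t(\mathbf S)+I(\sqrt t\mathbf S+\mathbf N;V). \tag{4}$$

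Let $m_t(\mathbf S|V)\triangleq\mathbb E\|\mathbb E[\mathbf S|\sqrt t\mathbf S+\mathbf N,V]\|^2$, which is nondecreasing in $t$. The I-MMSE formula [11] states that $\Phi_t=\frac12\int_0^tm_s\,ds$. Hence

$$\Phi_g(\mathbf S|V)\le g\,\Phi_1(\mathbf S|V),\qquad \Phi_g(\mathbf S|V)\le\frac g2\,m_g(\mathbf S|V). \tag{5}$$

Moreover, $\Phi_t(\mathbf S|V)$ is continuous under $L^2$ convergence of $\mathbf S$. Indeed, the divergence and the mutual information in (3) are both lower semicontinuous, and their sum converges.

**Lemma 1.** Every code sequence satisfying (2) obeys

$$\mathbb E\|\mathbf S\|^2\le(2+o(1))\sqrt{n\delta}, \tag{6}$$

$$(1-P_e)\log L-\log2\le\Phi_g(\mathbf S|M,Y^n), \tag{7}$$

$$\Phi_1(\mathbf S|M,Z^n)\le\log L+\delta. \tag{8}$$

In particular, $\log L\le(g+o(1))\sqrt{n\delta}$.

*Proof:* A finite divergence from $\gamma$ forces $p=\mathbb E\|\mathbf S\|^2/n$ to be finite. By (3) and the Gaussian capacity formula, $\delta\ge\Phi_1(\mathbf S)\ge\frac n2(p-\log(1+p))$, which gives (6). Fano's inequality and $I(M;\mathbf B,Y^n)=I(M;\mathbf B|Y^n)\le\Phi_g(\mathbf S|M,Y^n)$ give (7). The left side of (8) equals $I(M;\mathbf W|Z^n)+D(P_{\mathbf WZ^n}\|\gamma\times P_Z^n)$. The last claim follows from (3), (6) and (7). ∎

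## III. Main Results and Proofs

**Theorem 1.** For every finite source the following hold.

1. If $\theta^*<1$, then $C(g)>0$ for all $g\in(0,1)$, and
$$\lim_{g\to0}\frac{\log C(g)}{\log g}=\frac1{1-\theta^*}.$$
2. If $\theta^*=1$, then $C(g)=O(g^p)$ as $g\to0$ for every $p<\infty$.
3. If $\theta^*>1$, there is $g_0>0$ such that, for $g\le g_0$, every code sequence satisfying (2) has bounded $\log L$. In particular $C(g)=0$.

**Remark 1.** The index is computed from two $|\mathcal X|\times|\mathcal X|$ matrices, which need not commute. No degradedness is assumed.

When Willie's observation is useless, the leading constant can be identified as well. Let $\rho_m$ be the maximal correlation of $X$ and $Y$, so that $\rho_m^2$ is the norm of $K_Y$ on zero-mean functions.

**Theorem 2.** For a finite source with $Z$ independent of $X$, we have $C(g)\ge g\rho_m^2$ for all $g\in(0,1)$, and $\lim_{g\to0}C(g)/g=\rho_m^2$.

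The positivity statement of Theorem 1 also extends to the on-off channels considered in [1].

**Proposition 1.** Let a finite source have $\theta^*<1$. Replace (1) by binary-input discrete memoryless channels with output laws $P_0,P_1$ at Bob and $Q_0,Q_1$ at Willie, where $0$ is the innocent input. Assume $P_1\ll P_0$, $Q_1\ll Q_0$, $P_1\ne P_0$ and $Q_1\ne Q_0$. If $\omega_n\to0$ and $\omega_n\sqrt n\to\infty$, then on the order of $\omega_n\sqrt n$ nats can be sent without a key, with vanishing error probability and vanishing divergence at Willie.

### A. Lower Bounds

In the basic scheme, the message selects a matrix of signs for each block of $k$ symbols. Alice sends a small multiple of this matrix applied to $\mathbf f(X^k)$. Appendix I proves the following.

**Lemma 2.** For a finite or Gaussian source, let $\mathbf f:\mathcal X^k\to\mathbb R^r$ satisfy $\mathbb E\|\mathbf f(X^k)\|^2=1$. If $g\,v_Y(\mathbf f)>v_Z(\mathbf f)$, then $C(g)\ge g\,v_Y(\mathbf f)$.

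Fix $\theta\in(\theta^*,1)$. We claim that there are $k$ and $h:\mathcal X^k\to\mathbb R$ with

$$\|h\|=1,\qquad v_Y(h)>v_Z(h)^\theta. \tag{9}$$

We use the pinching argument of quantum hypothesis testing [13]. By Definition 1, some $f$ has $\langle f,K_Yf\rangle>\langle f,K_Z^\theta f\rangle$. Decompose $f^{\otimes k}=\sum_\mu f_\mu$ along the eigenspaces of $K_Z^{\otimes k}$. There are at most $(k+1)^{|\mathcal X|}$ distinct eigenvalues $\mu$. If no normalized $f_\mu$ satisfies (9), then

$$\langle f,K_Yf\rangle^k\overset{(a)}\le(k+1)^{|\mathcal X|}\sum_\mu v_Y(f_\mu)\overset{(b)}\le(k+1)^{|\mathcal X|}\sum_\mu\mu^\theta\|f_\mu\|^2=(k+1)^{|\mathcal X|}\langle f,K_Z^\theta f\rangle^k,$$

where (a) is the Cauchy–Schwarz inequality and (b) is the failure of (9). This is false for large $k$, which proves the claim.

Write $y=v_Y(h)$ and $z=v_Z(h)$. Since $y\le1$, we have $z<1$. If $z=0$, Lemma 2 gives $C(g)\ge gy$. Otherwise let $j\ge1$ be the least integer with $z^{j(1-\theta)}\le g$. Then $gy^j>gz^{j\theta}\ge z^j$, so Lemma 2 applies to $h^{\otimes j}$ and gives $C(g)\ge z^j\ge z\,g^{1/(1-\theta)}$. In both cases there is $c>0$ such that

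$$C(g)\ge c\,g^{1/(1-\theta)}\quad\text{for all }g\in(0,1). \tag{10}$$

Letting $\theta\downarrow\theta^*$ proves the lower bound in Theorem 1. For Theorem 2, take a zero-mean, unit-norm $f$ with $v_Y(f)=\rho_m^2$. It has $v_Z(f)=0$, so $C(g)\ge g\rho_m^2$.

*Proof of Proposition 1:* Choose $f$ with $v_Y(f)>v_Z(f)$. Adding a constant changes both sides equally, so after scaling we may assume $0<f\le1$.

Form a new binary-input channel from $k$ source symbols and one channel use, with Alice silent in the other $k-1$ uses. On input $0$ she sends $0$. On input $1$ she sends $1$ with probability $f^{\otimes k}(X^k)$. The outputs include $Y^k$ at Bob and $Z^k$ at Willie. Denote their laws by $P_0',P_1'$ and $Q_0',Q_1'$. Pinsker's inequality and $D\le\chi^2$ give

$$D(P_1'\|P_0')\ge\tfrac12\|P_1-P_0\|_1^2\,v_Y(f)^k,\qquad D(Q_1'\|Q_0')\le\chi^2(Q_1\|Q_0)\,v_Z(f)^k .$$

Thus $D(P_1'\|P_0')>D(Q_1'\|Q_0')>0$ for a large fixed $k$. For such a channel, with $P_1'\ll P_0'$ and $Q_1'\ll Q_0'$, [4, Theorem 2] provides keyless codes with on the order of $\omega_n\sqrt n$ nats, vanishing error probability and vanishing divergence. ∎

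### B. Upper Bound in Theorem 1

By Lemma 1, it suffices to bound $\Phi_g(\mathbf S|Y^n)$ in terms of $\Phi_1(\mathbf S|Z^n)$ and $\sigma\triangleq\mathbb E\|\mathbf S\|^2$ for each fixed message. So let $\mathbf S$ be generated from $X^n$ by an arbitrary kernel. By $L^2$ continuity we may assume that it takes finitely many values. The argument does not require the dimension of $\mathbf S$ to equal $n$.

Put $\Omega=(X^n,\mathbf S)$. For a channel from $X$ to $V$, let $V^n$ be its output on $X^n$. Let $\Pi_V$ be the law of two copies $(\Omega,\Omega')$ that are conditionally independent given $V^n$. A *coupling* is a law $Q$ of $(\Omega,\Omega')$ with both marginals equal to $P_\Omega$. Define

$$\Psi_V(t)\triangleq\max_{\text{couplings }Q}\big\{t\,\mathbb E_Q\langle\mathbf S,\mathbf S'\rangle-D(Q\|\Pi_V)\big\}. \tag{11}$$

Optimizations of this kind arise in conditioned second-moment arguments [14]. We pass from $\Phi$ to $\Psi$ on Bob's side (Lemma 3), apply the matrix inequality to $\Psi$ (Lemma 4), and return to $\Phi$ on Willie's side (Lemmas 5 and 6).

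**Lemma 3.** Let $m=m_g(\mathbf S|Y^n)$. There is a coupling $Q$ with $\mathbb E_Q\langle\mathbf S,\mathbf S'\rangle=m$ and

$$\Phi_g(\mathbf S|Y^n)\le gm-D(Q\|\Pi_Y).$$

In particular, $\Phi_g(\mathbf S|Y^n)\le\Psi_Y(g)$.

*Proof:* Let $\Omega'$ be a conditionally independent copy of $\Omega$ given $(\mathbf B,Y^n)$, and let $Q$ be the law of $(\Omega,\Omega')$. Then $\mathbb E\langle\mathbf S,\mathbf S'\rangle=m$ and $\mathbb E\langle\mathbf B,\mathbf S\rangle=\mathbb E\langle\mathbf B,\mathbf S'\rangle=\sqrt g\,\sigma$. With $\mathbf a=\sqrt g(\mathbf S+\mathbf S')$, the variational formula for divergence gives

$$d\triangleq D(P_{\mathbf B|\Omega\Omega'Y^n}\|\gamma|P_{\Omega\Omega'Y^n})\ge\mathbb E\langle\mathbf B,\mathbf a\rangle-\tfrac12\mathbb E\|\mathbf a\|^2=g\sigma-gm .$$

Writing $\Phi=\Phi_g(\mathbf S|Y^n)$, we obtain

$$\begin{aligned}D(Q\|\Pi_Y)&\overset{(a)}\le I(\Omega;\Omega'|Y^n)\\&\overset{(b)}=2I(\Omega;\mathbf B|Y^n)-I(\Omega,\Omega';\mathbf B|Y^n)\\&\overset{(c)}=(g\sigma-2\Phi)-(d-\Phi)\ \le\ gm-\Phi,\end{aligned}$$

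where (a) is data processing, (b) is the chain rule with $I(\Omega;\Omega'|\mathbf B,Y^n)=0$, and (c) follows from (3). ∎

**Lemma 4.** Let $T$ be the output of a finite channel with input $X$, and suppose $K_Y\preceq K_T^\theta$ for some $\theta\in(0,1]$. Then, for all $t_1,t_2>0$,

$$\Psi_Y(t_1^{1-\theta}t_2^\theta)\le(1-\theta)\,t_1\sigma+\theta\,\Psi_T(t_2).$$

*Proof:* Take $\ell$ i.i.d. copies of $\Omega$, and let $\bar{\mathbf S}$ be the concatenation of their signal vectors. Let $\chi$ be the indicator that their empirical distribution is within $\ell^{-1/3}$ of $P_\Omega$ in maximum norm. Define

$$\Xi_V(t)\triangleq\mathbb E_{\Pi_V^{\otimes\ell}}\big[\chi\chi'e^{t\langle\bar{\mathbf S},\bar{\mathbf S}'\rangle}\big],$$

where primes refer to the second copies. A joint type $Q$ with $\chi\chi'=1$ contributes $\exp\{\ell(t\,\mathbb E_Q\langle\mathbf S,\mathbf S'\rangle-D(Q\|\Pi_V))\}$, up to a factor polynomial in $\ell$. There are polynomially many such types. Their limit points are couplings, and every coupling $Q\ll\Pi_V$ is within $O(1/\ell)$ of such a type supported by $\Pi_V$. Therefore

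$$\lim_{\ell\to\infty}\frac1\ell\log\Xi_V(t)=\Psi_V(t). \tag{12}$$

We now expand in tensor powers, as is done for Gaussian likelihood ratios in [15]. With $\mathbf h_j=\mathbb E[\chi\bar{\mathbf S}^{\otimes j}|X^{n\ell}]$,

$$\Xi_V(t)=\sum_{j\ge0}\frac{t^j}{j!}\,\langle\mathbf h_j,K_V^{\otimes n\ell}\mathbf h_j\rangle .$$

The functions $\mathbf h_j$ do not depend on $V$. Tensor powers preserve the order of positive semidefinite operators. Together with Jensen's inequality in an eigenbasis, this gives

$$\langle\mathbf h_j,K_Y^{\otimes n\ell}\mathbf h_j\rangle\le\langle\mathbf h_j,(K_T^{\otimes n\ell})^\theta\mathbf h_j\rangle\le\langle\mathbf h_j,\mathbf h_j\rangle^{1-\theta}\langle\mathbf h_j,K_T^{\otimes n\ell}\mathbf h_j\rangle^\theta .$$

Since $K_X=I$, Hölder's inequality in $j$ yields $\Xi_Y(t_1^{1-\theta}t_2^\theta)\le\Xi_X(t_1)^{1-\theta}\Xi_T(t_2)^\theta$. Apply (12), and note that $\Psi_X(t_1)\le t_1\sigma$ by Cauchy–Schwarz. ∎

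The maximization in (11) permits atypical behavior of the observation channel. To control it, we work with a slightly weakened version of $Z$.

Let $G$ be the common part of $X$ and $Z$, that is, the connected component of $(X,Z)$ in the bipartite support graph of $P_{XZ}$. We have $K_Zf=f$ exactly when $f(X)$ is almost surely a function of $Z$, and hence of $G$. So $K_G$ is the projection onto the eigenspace of $K_Z$ for the eigenvalue $1$.

Fix $\epsilon\in(0,1)$. Using an independent coin, let $T=(0,Z)$ with probability $1-\epsilon$ and $T=(1,G)$ otherwise. Then

$$K_T=(1-\epsilon)K_Z+\epsilon K_G. \tag{13}$$

**Lemma 5.** There is $A\ge1$, depending only on $P_{XZ}$ and $\epsilon$, such that for every $n$ and every law $Q_{X^nT^n}$,

$$D(Q_{T^n}\|P_T^n)\le D(Q_{Z^n}\|P_Z^n)+A\,D(Q_{T^n|X^n}\|P_{T|X}^n|Q_{X^n}),$$

where $Q_{Z^n}$ is the output law of $P_{Z|X}^n$ on the input law $Q_{X^n}$.

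*Proof:* We may assume that the last divergence is finite. First let $n=1$. Under $Q$, the variable $G$ is then a function of each of $X$, $Z$ and $T$. Both unconditional divergences split into $D(Q_G\|P_G)$ plus an average over the values of $G$. It therefore suffices to treat a constant $G$.

Put $q=Q_T$ and $p=P_T$, and let $r$ be the output law of $P_{T|X}$ on $Q_X$. Then

$$D(q\|r)\le D(Q_{T|X}\|P_{T|X}|Q_X),\qquad D(r\|p)=(1-\epsilon)D(Q_Z\|P_Z).$$

Let $p_{\min}$ be the least positive mass of $p$. For $u>0$,

$$\begin{aligned}D(q\|p)&=D(q\|r)+\tfrac1u\,\mathbb E_q\log(r/p)^u\\&\overset{(a)}\le(1+\tfrac1u)D(q\|r)+\tfrac1u\log\mathbb E_p(r/p)^{1+u}\\&\overset{(b)}\le(1+\tfrac1u)D(q\|r)+(1+u)p_{\min}^{-u}\,D(r\|p).\end{aligned}$$

Here (a) is the variational formula. Step (b) uses $\log x\le x-1$ and

$$\tfrac1u\big(x^{1+u}-1-(1+u)(x-1)\big)\le(1+u)p_{\min}^{-u}(x\log x-x+1),\qquad 0\le x\le1/p_{\min}.$$

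The latter holds because both sides vanish with their first derivatives at $x=1$, and their second derivatives are ordered. Choose $u$ with $(1+u)p_{\min}^{-u}(1-\epsilon)\le1$ for every value of $G$, and set $A=1+1/u$.

For general $n$ we telescope, as in the Csiszár–Körner identity [16]. Work under $Q_{X^nT^n}P_{Z|X}^n$ and let $U_i=(T^{i-1},Z_{i+1}^n)$. Then

$$\begin{aligned}D(Q_{T^n}\|P_T^n)-D(Q_{Z^n}\|P_Z^n)&=\sum_i\big[D(Q_{T_i|U_i}\|P_T|Q_{U_i})-D(Q_{Z_i|U_i}\|P_Z|Q_{U_i})\big]\\&\overset{(a)}\le A\sum_iD(Q_{T_i|X_iU_i}\|P_{T|X}|Q_{X_iU_i})\\&\overset{(b)}\le A\sum_iD(Q_{T_i|X^nT^{i-1}}\|P_{T|X}|Q_{X^nT^{i-1}}).\end{aligned}$$

Step (a) is the case $n=1$, since given $U_i$ the channel from $X_i$ to $Z_i$ is still $P_{Z|X}$. Step (b) uses convexity and the chain $T^n-X^n-Z^n$. By the chain rule, the last sum is the conditional divergence in the statement. ∎

**Lemma 6.** With $T$ and $A$ as above, put $\tau=1/(4A+4)\le1/8$. Then $\Psi_T(t)\le4t\,\Phi_1(\mathbf S|Z^n)$ for $0<t\le\tau$.

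*Proof:* Let $Q$ be a coupling with $\Delta=D(Q\|\Pi_T)<\infty$. Extend $Q$ to $(\Omega,\Omega',T^n)$ using the conditional law of $T^n$ given $(\Omega,\Omega')$ under $P_{T^n}P_{\Omega|T^n}P_{\Omega'|T^n}$. The divergence from this reference law is still $\Delta$. Consequently

$$I_Q(\mathbf S;\mathbf S'|T^n)\le\Delta,\qquad D(Q_{T^n|\Omega}\|P_{T|X}^n|P_\Omega)\le\Delta, \tag{14}$$

and the second bound also holds for $\Omega'$. Below, all quantities involving $T^n$ or $\mathbf S'$ are computed under $Q$.

Add independent standard Gaussian noises to get $\mathbf W=\mathbf S+\mathbf N$ and $\mathbf W'=\mathbf S'+\mathbf N'$. Put $\mathbf H=(\mathbf W+\mathbf W')/\sqrt2$. Data processing and (14) give

$$D(Q_{\mathbf H|T^n}\|\gamma|Q_{T^n})\le D(Q_{\mathbf W\mathbf W'|T^n}\|\gamma|Q_{T^n})\le\Phi_1(\mathbf S|T^n)+\Phi_1(\mathbf S'|T^n)+\Delta. \tag{15}$$

In the other direction,

$$\begin{aligned}D(Q_{\mathbf H|T^n}\|\gamma|Q_{T^n})&\overset{(a)}=\tfrac14\mathbb E\|\mathbf S+\mathbf S'\|^2-I(\mathbf S,\mathbf S';\mathbf H|T^n)\\&\overset{(b)}\ge\tfrac14\mathbb E\|\mathbf S+\mathbf S'\|^2-I(\mathbf S;\mathbf S'|T^n)-I(\mathbf S;\mathbf H|\mathbf S',T^n)-I(\mathbf S';\mathbf H|\mathbf S,T^n)\\&\overset{(c)}\ge\tfrac12\mathbb E\langle\mathbf S,\mathbf S'\rangle-\Delta,\end{aligned} \tag{16}$$

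where (a) is (3) and (b) is the chain rule. In (c) we use (14) and bound each of the last two mutual informations by $\sigma/4$, again by (3).

It remains to replace $T^n$ by Willie's actual observation:

$$\begin{aligned}\Phi_1(\mathbf S|T^n)&\overset{(a)}\le\Phi_1(\mathbf S)+D(Q_{T^n|\mathbf W}\|P_T^n|P_{\mathbf W})\\&\overset{(b)}\le\Phi_1(\mathbf S)+I(\mathbf W;Z^n)+A\,D(Q_{T^n|X^n\mathbf W}\|P_{T|X}^n|P_{X^n\mathbf W})\\&\overset{(c)}\le\Phi_1(\mathbf S|Z^n)+A\Delta.\end{aligned} \tag{17}$$

Step (a) follows from (4). Step (b) is Lemma 5 for each value of $\mathbf W$; note that $(X^n,\mathbf W)$ has its true law because $Q$ is a coupling. Step (c) uses (4), convexity and (14). The same bound holds for $\Phi_1(\mathbf S'|T^n)$.

Combining (15)–(17) gives

$$\mathbb E_Q\langle\mathbf S,\mathbf S'\rangle\le4\Phi_1(\mathbf S|Z^n)+(4A+4)\Delta .$$

Multiply by $t\le\tau$, subtract $\Delta$, and maximize over $Q$. ∎

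We now complete the proof of Theorem 1. Let $0<\theta<\theta^*$ with $\theta\le1$, and pick $\theta'\in(\theta,\theta^*)$. Choose $\epsilon$ so small that $\mu^{\theta'}\le((1-\epsilon)\mu)^\theta$ for every eigenvalue $\mu<1$ of $K_Z$. By (13),

$$K_Y\preceq K_Z^{\theta'}\preceq K_T^\theta .$$

Suppose $\theta<1$. Apply Lemmas 3, 4 and 6 with $t_2=\tau$ and $t_1=\tau(g/\tau)^{1/(1-\theta)}$, so that $t_1^{1-\theta}t_2^\theta=g$. This gives

$$\Phi_g(\mathbf S|Y^n)\le t_1\,\mathbb E\|\mathbf S\|^2+\tfrac12\Phi_1(\mathbf S|Z^n). \tag{18}$$

Use (18) for each message and average. By Lemma 1,

$$(\tfrac12-P_e)\log L\le(2+o(1))\,t_1\sqrt{n\delta}+\log2+\delta/2 .$$

Hence

$$C(g)\le4\tau\,(g/\tau)^{1/(1-\theta)}, \tag{19}$$

where $\tau$ does not depend on $g$. For $0<\theta^*\le1$, letting $\theta\uparrow\theta^*$ gives the upper bounds in parts 1 and 2. For $\theta^*=0$, the bound $C(g)\le g$ suffices.

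If $\theta^*>1$, take $\theta=1$ and $t_2=g\le\tau$. The same three lemmas give (18) without the energy term. Then $(\frac12-P_e)\log L\le\log2+\delta/2$, which is part 3 with $g_0=\tau$. ∎

### C. Upper Bound in Theorem 2

If $\rho_m=1$, use $C(g)\le g$. Otherwise fix $\rho\in(\rho_m,1)$, and take $\theta\in(0,1)$ so small that $\lambda\triangleq\rho^{2/\theta}<1/2$.

Introduce a fictitious observation $Z'$ that equals $X$ with probability $2\lambda$ and is erased otherwise. Its common part with $X$ is constant. Construct $T$ from $Z'$ with $\epsilon=1/2$. Then $K_T$ multiplies zero-mean functions by $\lambda$, so $K_Y\preceq K_T^\theta$.

Since the $X_i$ are independent, $I(\mathbf W;X_{\mathcal I})\le\sum_{i\in\mathcal I}I(\mathbf W;X_i|X^{i-1})$ for every index set $\mathcal I$. Averaging over the unerased set gives

$$I(\mathbf W;Z'^n)\le2\lambda\,I(\mathbf W;X^n)\le\lambda\sigma .$$

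Apply Lemmas 4 and 6, with $Z'$ in place of $Z$, to $t_1=\lambda\tau$, $t_2=\tau$ and $t=\lambda^{1-\theta}\tau$. Using (4) and $\lambda\tau=\rho^2t$,

$$\Psi_Y(t)\le(1-\theta)\lambda\tau\sigma+4\theta\tau\big(\Phi_1(\mathbf S)+\lambda\sigma\big)\le(1+3\theta)\rho^2t\sigma+\Phi_1(\mathbf S).$$

The coupling of Lemma 3 has $D(Q\|\Pi_Y)\le gm$, so $(t-g)m\le\Psi_Y(t)$. For $g<t$, the second inequality in (5) now gives

$$\Phi_g(\mathbf S|Y^n)\le\frac{g}{2(t-g)}\big[(1+3\theta)\rho^2t\sigma+\Phi_1(\mathbf S)\big].$$

Average this over the message. Lemma 1 gives $\Phi_1(\mathbf S|M)\le\log L+\delta\le(g+o(1))\sqrt{n\delta}$. With (6) and (7) we obtain

$$\frac{C(g)}g\le\frac{(1+3\theta)\rho^2t+g/2}{t-g}.$$

Let $g\to0$, then $\theta\to0$, and finally $\rho\downarrow\rho_m$. ∎

## IV. On Degraded Sources of Common Randomness

The error probability involves the source only through $P_{XY}$, and the covertness constraint only through $P_{XZ}$. Thus $C(g)$ has the same marginal property, and a stochastically degraded source may be treated as a physically degraded one.

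**Definition 2** (cf. [1]). A source is *stochastically degraded* if some source with the same $P_{XY}$ and $P_{XZ}$ satisfies $X-Y-Z$.

**Corollary 1.** For a finite stochastically degraded source and any $g\in(0,1)$, we have $C(g)>0$ if and only if $I(X;Y)>I(X;Z)$.

*Proof:* Assume $X-Y-Z$. Then $\mathbb E[f|Z]$ is an orthogonal projection of $\mathbb E[f|Y]$, so $v_Y(f)\ge v_Z(f)$. Equality holds for all $f$ exactly when the two posteriors of $X$ agree almost surely, that is, when $I(X;Y)=I(X;Z)$.

If $I(X;Y)>I(X;Z)$, it follows that $\theta^*<1$, and Theorem 1 applies. Otherwise $X-Z-Y$ also holds, and (4) and (5) give $\Phi_g(\mathbf S|M,Y^n)\le g\,\Phi_1(\mathbf S|M,Z^n)$. By Lemma 1, $\log L$ is then bounded. ∎

For two standard families we can say more. Let $X$ have correlation $\rho_Y$ with $Y$ and $\rho_Z$ with $Z$, where $0\le\rho_Z<\rho_Y<1$. In the *Gaussian* source the three variables are jointly Gaussian with zero mean and unit variance. In the *binary symmetric* source they are uniform on $\{\pm1\}$. Both sources are stochastically degraded.

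**Theorem 3.** For the Gaussian and the binary symmetric source,

$$C(g)=\frac{g\,(\rho_Y^2-\rho_Z^2)}{1-\rho_Z^2-g\,(1-\rho_Y^2)}\qquad\text{whenever }\ \frac{\rho_Z^2}{\rho_Y^2}<g<1. \tag{20}$$

If $\rho_Z>0$, then $C(g)$ is also positive for all smaller $g$, and

$$\lim_{g\to0}\frac{\log C(g)}{\log g}=\frac{\log(1/\rho_Z)}{\log(\rho_Y/\rho_Z)}. \tag{21}$$

*Proof:* Assume $X-Y-Z$ and put $\eta=(\rho_Y^2-\rho_Z^2)/(1-\rho_Z^2)$. The right side of (20) equals $R^*=g\eta/(1-g+g\eta)$.

For both sources, Liu, Cuff and Verdú [10, Theorems 3 and 4, Examples 1 and 2] proved that

$$I(U;Y^n|Z^n)\le\eta\,I(U;X^n|Z^n)\quad\text{whenever }U-X^n-Y^n-Z^n. \tag{22}$$

Therefore

$$\begin{aligned}\Phi_g(\mathbf S|M,Y^n)&\overset{(a)}\le g\big[\Phi_1(\mathbf S|M,Z^n)+I(\mathbf W;Y^n|M,Z^n)\big]\\&\overset{(b)}\le g\big[\Phi_1(\mathbf S|M,Z^n)+\eta\,I(\mathbf W;X^n|M,Z^n)\big]\\&\overset{(c)}\le g\big[(1-\eta)\Phi_1(\mathbf S|M,Z^n)+\tfrac\eta2\,\mathbb E\|\mathbf S\|^2\big],\end{aligned}$$

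where (a) uses (4), (5) and the Markov chain, and (b) is (22) for each message. Step (c) uses $I(\mathbf W;X^n|M,Z^n)\le I(\mathbf W;\mathbf S|M,Z^n)$ and (3). Lemma 1 now gives $C(g)\le R^*$.

For achievability, take $\mathbf f(x)=(\sqrt\alpha,\sqrt{1-\alpha}\,x)$ with $\alpha\in[0,1]$. Then $z\triangleq v_Z(\mathbf f)=\alpha+(1-\alpha)\rho_Z^2$ and $v_Y(\mathbf f)=\eta+(1-\eta)z$. The condition of Lemma 2 becomes $z<R^*$. The assumption $g\rho_Y^2>\rho_Z^2$ says that it holds at $\alpha=0$. We may therefore let $z\uparrow R^*$, and then $g\,v_Y(\mathbf f)\to R^*$. This proves (20).

For the binary source, $\theta^*=\log\rho_Y/\log\rho_Z<1$, so the remaining claims follow from Theorem 1. For the Gaussian source, $h(x)=x$ satisfies (9) for every $\theta\in(\log\rho_Y/\log\rho_Z,1)$, which gives (10). Appendix II transfers (18), and hence (19), from the binary source to the Gaussian one. ∎

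**Remark 2.** The following bookkeeping compares (20) with a two-phase design whose one-way discussion is sent covertly. It is not used in any proof. In units of $\sqrt{n\delta}$, a resolvability code carries $g$ nats and consumes $1-g$ nats of key (cf. [4]). Each nat of discussion yields at most $\eta/(1-\eta)$ nats of key [10]. This leaves $[g-1+\eta]^+/\eta$ nats for the message, which is strictly below $R^*$ and is zero for $g\le1-\eta$.

*Example 1:* Let $\rho_Y^2=1/2$ and $\rho_Z=0$. Then $C(g)=g/(2-g)$ for all $g\in(0,1)$. At $g=1/2$ the count in Remark 2 gives zero. The capacity is $1/3$, and an unlimited perfect key would give $1/2$.

*Example 2:* Corollary 1 fails in both directions without degradedness. Let $X$ be a uniform bit. One observer sees $X$ with probability $0.6$ and an erasure otherwise. The other sees it through a binary symmetric channel with crossover probability $0.1$. Their mutual informations with $X$ are $0.6$ and about $0.531$ bits. Their operators multiply zero-mean functions by $0.6$ and $0.64$, respectively.

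If Bob is the first observer, the stealthy key rate $I(X;Y)-I(X;Z)$ of [1] is positive. However, $\theta^*=\log0.6/\log0.64>1$, so $C(g)=0$ for small $g$. If Bob is the second observer, then $I(X;Y)<I(X;Z)$, yet $C(g)>0$ for every $g$, with exponent about $7.9$.

## V. Conclusion

A finite source sustains covert communication without a key or a public channel, at every disadvantage $g\in(0,1)$, as soon as Bob estimates some function of $X$ better than Willie does in mean square. For every finite source, the decay exponent of the capacity is determined by the index $\theta^*$ of the matrix inequality $K_Y\preceq K_Z^\theta$. For Gaussian and binary symmetric sources with $g\rho_Y^2>\rho_Z^2$, superposing an ordinary codeword and a source-modulated one is exactly optimal.

We have not determined the exact capacity of these two sources for $g\rho_Y^2\le\rho_Z^2$. Nor have we decided, for general sources with $\theta^*=1$, whether $C(g)$ vanishes for small $g$.

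## Appendix I: Proof of Lemma 2

By truncation and renormalization we may assume that $\mathbf f$ is bounded. Replace $\mathbf f$ by the concatenation of its values on $j$ disjoint blocks, divided by $\sqrt j$. This preserves the energy, $v_Y$ and $v_Z$, and it makes $\kappa\triangleq\mathbb E\|\mathbf f\|^4$ tend to $1$ as $j\to\infty$. It therefore suffices to prove $C(g)\ge R/\sqrt\kappa$ for every $R\in(v_Z,gv_Y)$.

*Code.* Fix $\beta\in(0,1)$ and set

$$a^2=2\beta\sqrt{\frac{\delta}{\kappa n}},\qquad L=\lceil e^{na^2R/2}\rceil,\qquad b=\lfloor n/k\rfloor .$$

Each codeword consists of $b$ matrices in $\{\pm1\}^{k\times r}$, with all entries independent and uniform. In a block whose matrix is $\mathbf U$ and whose source symbols are $X^k$, Alice sends $a\,\mathbf U\mathbf f(X^k)$. She is silent in the leftover positions.

*One block.* Given $\mathbf U=\mathbf u$, Willie's observation has the following density with respect to $\gamma\times P_Z^k$:

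$$\Lambda(\mathbf u,\mathbf w,z^k)=\mathbb E\Big[\exp\Big(a\langle\mathbf u\mathbf f,\mathbf w\rangle-\tfrac{a^2}2\|\mathbf u\mathbf f\|^2\Big)\,\Big|\,Z^k=z^k\Big].$$

Let $\bar\Lambda$ be its average over $\mathbf u$, and let $\bar Q$ be the law with density $\bar\Lambda$. For $a\in[0,1]$, these densities, their reciprocals and their first five derivatives in $a$ are bounded by $e^{c(1+\|\mathbf w\|)}$ for a constant $c$. Taylor expansions in $a$ may thus be integrated term by term. With $\hat{\mathbf f}=\mathbb E[\mathbf f|Z^k=z^k]$,

$$\bar\Lambda=1+\tfrac{a^2}2\,\mathbb E\big[\|\mathbf f\|^2\big|z^k\big](\|\mathbf w\|^2-k)+O(a^3),\qquad\frac{\Lambda}{\bar\Lambda}=1+a\langle\mathbf u\hat{\mathbf f},\mathbf w\rangle+O(a^2).$$

Under $\gamma$, the variance of $\|\mathbf w\|^2$ is $2k$. The first expansion and Jensen's inequality give

$$D(\bar Q\|\gamma\times P_Z^k)\le\frac{k\kappa a^4}4+O(a^5). \tag{23}$$

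The ratio $\Lambda/\bar\Lambda$ has mean $1$ under $P_{\mathbf U}\times\bar Q$. For fixed $s\in(-1,1)$, the second expansion therefore gives

$$\mathbb E_{P_{\mathbf U}\times\bar Q}\big[(\Lambda/\bar\Lambda)^{1+s}\big]=1+\frac{s(1+s)}2\,ka^2v_Z+O(a^3).$$

The same calculation applies to Bob, with $gv_Y$ in place of $v_Z$.

*All blocks.* Let $\imath_W$ and $\imath_B$ be the information densities between a random codeword and the observations of Willie and Bob. They are sums over independent blocks. For $s\in(0,1)$,

$$\log\mathbb Ee^{s\imath_W}=\frac{s(1+s)}2\,na^2(v_Z+o(1)),\qquad\log\mathbb Ee^{-s\imath_B}=-\frac{s(1-s)}2\,na^2(gv_Y+o(1)).$$

Choose $s$ with $(1+s)v_Z<R<(1-s)gv_Y$, and note that $na^2\to\infty$. Averaged over the codebook $\mathcal C$, the union bound for maximum-likelihood decoding gives

$$\mathbb E_{\mathcal C}P_e\le\mathbb E\min\{1,Le^{-\imath_B}\}\le L^s\,\mathbb Ee^{-s\imath_B}\to0 .$$

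For covertness,

$$\begin{aligned}\mathbb E_{\mathcal C}D(P_{\mathbf WZ^n}\|\gamma\times P_Z^n)&\overset{(a)}=\mathbb E_{\mathcal C}D(P_{W^{bk}Z^{bk}}\|\bar Q^b)+b\,D(\bar Q\|\gamma\times P_Z^k)\\&\overset{(b)}\le\mathbb E\log(1+e^{\imath_W}/L)+\beta^2\delta+o(1)\\&\overset{(c)}\le s^{-1}L^{-s}\,\mathbb Ee^{s\imath_W}+\beta^2\delta+o(1)=\beta^2\delta+o(1).\end{aligned}$$

Step (a) holds because the codebook average of $P_{W^{bk}Z^{bk}}$ is $\bar Q^b$. Step (b) uses (23) and Jensen's inequality over the codewords that were not sent. This is the resolvability bound of Hou and Kramer [12], also used in [1]. Step (c) uses $\log(1+x)\le x^s/s$.

By Markov's inequality, a random codebook meets the divergence constraint with probability at least $1-\beta^2-o(1)$. It also has $P_e\le\sqrt{\mathbb E_{\mathcal C}P_e}$ with probability tending to $1$. Hence some sequence of codebooks satisfies (2) for all large $n$, with $\log L/\sqrt{n\delta}\to\beta R/\sqrt\kappa$. Let $\beta\uparrow1$. ∎

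## Appendix II: Proof of (18) for the Gaussian Source

Fix $0<\theta<\log\rho_Y/\log\rho_Z$, and let $t_1$ be the constant in (18) for the binary symmetric source with the same correlations. It does not depend on the number of source symbols.

As before, assume that $\mathbf S$ takes finitely many values, and let $\pi(x^n)$ be its conditional probability vector given $X^n=x^n$. For $V\in\{Y,Z\}$,

$$\Phi_t(\mathbf S|V^n)=\mathbb E\,\varphi_t\big(\mathbb E[\pi(X^n)|V^n]\big),$$

where $\varphi_t$ maps a probability vector to the divergence of the corresponding Gaussian mixture from $\gamma$. This function is continuous on the simplex. All terms of (18) are thus continuous under $L^1$ perturbations of $\pi$, and we may assume that $\pi$ is Lipschitz.

Replace each Gaussian triple by $j$ independent binary triples, with normalized sums $\bar X_i,\bar Y_i,\bar Z_i$. Generate $\mathbf S$ from $\pi(\bar X^n)$. Inequality (18) holds for this binary system.

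Given Bob's binary symbols, $\bar X_i-\rho_Y\bar Y_i$ is a normalized sum of $j$ independent, centered, bounded variables of variance $1-\rho_Y^2$. These sums are conditionally independent over $i$. The central limit theorem applies uniformly in Bob's symbols. Hence his posterior of $\mathbf S$ differs by a uniform $o(1)$ from $\pi_Y(\bar Y^n)$, where $\pi_Y(y^n)=\mathbb E[\pi(X^n)|Y^n=y^n]$ is computed for the Gaussian source.

The function $\pi_Y$ is continuous and $\bar Y^n\to Y^n$ in law. So Bob's term in (18) converges to its Gaussian value as $j\to\infty$. The same argument applies to Willie's term, and the energy converges because $\bar X^n\to X^n$ in law. Therefore (18) holds for the Gaussian source. ∎
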